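# SHORT PROOFS FOR LINEAR OPTIMIZATION WITH EQUITABLE CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostreva and Ogryczak showed that equitable dominance is Pareto dominance of the cumulative ordered outcomes. They relied on the theorem that weak majorization is generated by transfers and reductions. We prove their result from the axioms by a single pass through the coordinates, in which each cumulative inequality is used once. For linear criteria on a polyhedron, we also derive their characterization of equitable efficiency by ordered weighted averages. This second argument needs one application of Farkas' lemma and no majorization theorem.

**Keywords:** Multiple criteria, linear programming, equity, majorization.

**Résumé.** Nous démontrons, en un seul parcours des coordonnées, le théorème de Kostreva et Ogryczak qui ramène la dominance équitable à la dominance de Pareto des résultats ordonnés cumulés. Pour des critères linéaires sur un polyèdre, nous déduisons du lemme de Farkas leur caractérisation de l'efficacité équitable par les moyennes pondérées ordonnées.

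**Mots clés :** Critères multiples, programmation linéaire, équité, majorisation.

## 1. INTRODUCTION

In allocation and location models, the criteria often measure the same kind of cost for different people. The distribution of these costs then matters as well as their size. Kostreva and Ogryczak [1] studied this situation axiomatically. Their main result converts the resulting solution concept, equitable efficiency, into ordinary efficiency for explicit new criteria. Our purpose is to give a short and complete proof of that result.

The problem under study is

$$\min\{Cx : x\in Q\}, \tag{1}$$

where $C$ is a real $m\times n$ matrix with rows $c^i$, and $Q\subseteq R^n$ is a polyhedron, possibly unbounded. Elements of $R^m$ are called achievement vectors, and $e_i$ is the $i$-th unit vector. We write $y\le z$ for the componentwise inequality, and $y\lneq z$ if also $y\ne z$. A feasible point $x^0$ is *efficient* for a vector objective $f$ if no feasible $x$ satisfies $f(x)\lneq f(x^0)$.

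Let $\preceq$ be a reflexive and transitive relation on $R^m$, where $y\preceq z$ means that $y$ is at least as good as $z$. We write $y\cong z$ if the relation holds in both directions, and $y\prec z$ if $y\preceq z$ holds but $z\preceq y$ does not. By transitivity, a chain of preferences with at least one strict link is strict.

We shall use two *elementary improvements* of a vector $v$. A *reduction* is a step

$$v\mapsto v-\varepsilon e_i,\qquad \varepsilon>0, \tag{2}$$

and a *transfer* is a step

$$v\mapsto v-\varepsilon e_i+\varepsilon e_j,\qquad 0<\varepsilon<v_i-v_j. \tag{3}$$

In these terms, the definitions of [1] are as follows.

**DEFINITION 1.1:** *A reflexive and transitive relation $\preceq$ is an equitable rational preference relation if every vector is indifferent to each of its permutations, and every elementary improvement produces a strictly preferred vector.*

**DEFINITION 1.2:** *We write $y\preceq_e z$ if $y\preceq z$ for every equitable rational preference relation. We write $y\prec_e z$, and say that $y$ equitably dominates $z$, if $y\prec z$ for every such relation.*

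**DEFINITION 1.3:** *A point $x^0\in Q$ is equitably efficient if no $x\in Q$ satisfies $Cx\prec_e Cx^0$.*

The preferences need not be complete, continuous or convex. We therefore establish dominance by exhibiting finite sequences of elementary improvements.

Section 2 proves the main result [1, Prop. 2.3, Cor. 2.1 and 2.2] without using any outside theorem. Sections 3 and 4 prove the two directions of the accompanying weighting theorem [1, Prop. 4.6]. The only outside result used there is Farkas' lemma.

## 2. EQUITABLE DOMINANCE AND EFFICIENCY

Let $\Theta(y)=(\theta_1(y),\dots,\theta_m(y))$ be the nonincreasing rearrangement of $y$. Let $\bar\Theta(y)$ be the vector with coordinates

$$\bar\theta_k(y)=\sum_{i=1}^k\theta_i(y)=\max_{|J|=k}\ \sum_{i\in J}y_i,\qquad k=1,\dots,m. \tag{4}$$

The vectors $\Theta(y)$ and $\bar\Theta(y)$ determine each other. The relation $\bar\Theta(y)\le\bar\Theta(z)$ is known as weak majorization [2]. We begin with the standard check that it satisfies the axioms.

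**PROPOSITION 2.1:** *The relation $\bar\Theta(y)\le\bar\Theta(z)$ is an equitable rational preference relation.*

*Proof:* Reflexivity, transitivity and indifference to permutations are immediate. By (4), each $\bar\theta_k$ is nondecreasing, convex and symmetric. Hence a reduction increases no $\bar\theta_k$, and it lowers the total $\bar\theta_m$.

The result of a transfer (3) lies on the segment between $v$ and the vector obtained by exchanging $v_i$ and $v_j$. So a transfer increases no $\bar\theta_k$ either. It lowers the sum of squares by $2\varepsilon(v_i-v_j-\varepsilon)>0$. It therefore changes $\Theta$, and so lowers some $\bar\theta_k$. □

The difficulty lies in passing from the inequalities back to elementary improvements. In [1] this step is quoted from majorization theory. We prove it by reading the $j$-th inequality as a statement that the first $j-1$ coordinates have enough to spare to fill the $j$-th.

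**PROPOSITION 2.2:** *Let $y,z\in R^m$, with $y_1\ge\dots\ge y_m$ and*

$$y_1+\dots+y_j\le z_1+\dots+z_j\qquad\text{for } j=1,\dots,m. \tag{5}$$

*Then a finite, possibly empty, sequence of elementary improvements leads from $z$ to $y$.*

*Proof:* Start with $v=z$. We secure $v_j\ge y_j$ for $j=1,\dots,m$ in turn. On reaching $j$, we have $v_i\ge y_i$ for all $i<j$, and amounts have been moved only among those coordinates. Thus $v_1+\dots+v_j$ still equals $z_1+\dots+z_j$, and (5) reads

$$y_j-v_j\le\sum_{i<j}(v_i-y_i).$$

So, if $v_j<y_j$, we can raise $v_j$ to $y_j$ by drawing at most once on each earlier coordinate, taking no $v_i$ below $y_i$. Each such move of an amount $\varepsilon>0$ is a transfer, because just before it

$$v_i-\varepsilon\ \ge\ y_i\ \ge\ y_j\ >\ v_j .$$

After $j=m$ we have $v\ge y$, and reductions lead from $v$ to $y$. □

The main result now follows.

**PROPOSITION 2.3:** *For all $y,z\in R^m$,*

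$$y\preceq_e z\iff\bar\Theta(y)\le\bar\Theta(z),\qquad\qquad y\prec_e z\iff\bar\Theta(y)\lneq\bar\Theta(z).$$

*Proof:* Both implications from left to right follow from Proposition 2.1. Conversely, let $\bar\Theta(y)\le\bar\Theta(z)$. Proposition 2.2 applies to $\Theta(y)$ and $\Theta(z)$, so every equitable rational preference relation satisfies

$$y\cong\Theta(y)\preceq\Theta(z)\cong z.$$

If $\bar\Theta(y)\ne\bar\Theta(z)$, the sequence of improvements is nonempty, and the middle link is strict. □

**COROLLARY 2.1:** *The equitably efficient solutions of (1) are exactly the efficient solutions of*

$$\min\{\bar\Theta(Cx):x\in Q\}. \tag{6}$$

No property of $C$ or $Q$ has been used, so the corollary also holds for arbitrary real criteria on an arbitrary set.

*Example 2.1:* For $y=(4,4,4,3)$ and $z=(7,6,2,1)$, one possible pass is

$$(7,6,2,1)\to(5,6,4,1)\to(4,6,4,2)\to(4,5,4,3).$$

A reduction of the second coordinate then gives $y$. The totals differ and the intermediate vectors are not ordered, but neither fact needs attention in the proof.

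Moving an amount from a surplus to a later deficit is the classical idea of Muirhead and of Hardy, Littlewood and Pólya [3]. The standard proof [2, Lemma 2.B.1] assumes equal totals. It selects a particular pair of coordinates, verifies that the modified vector still majorizes the target, and uses induction on the number of coordinates where the two disagree. The other usual proof uses induction on the dimension and verifies majorization for a shortened pair of vectors ([4, Thm. II.1.10], [5, Thm. 4.2]). Unequal totals are then handled by an additional construction ([2, 5.A.9], [5, Sect. 7]). Versions with unequal totals are also given by Egghe and Rousseau [6].

The closest construction known to us is that of Bruno and Vaccaro [7, Thm. 3.1], for equal totals. They also leave the intermediate vectors unordered. Their pairs and amounts, applied in the opposite direction, are the ones our pass produces when it draws on the earliest available coordinate. Their proof re-establishes all the partial sum inequalities after each move, over several ranges of indices, and counts agreeing coordinates.

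The gain in Proposition 2.2 comes from filling one whole deficit at a time. An inequality in (5) is untouched until its turn comes, and it is never needed afterwards. There is consequently no majorization relation to re-establish, no rule for selecting a donor, no count of disagreements, and no reduction to equal totals.

## 3. GENERATION BY WEIGHTING

Following [1], consider Yager's ordered weighted averaging (OWA) objective [8] in the problem

$$\min\{w^T\Theta(Cx):x\in Q\}, \tag{7}$$

with weights satisfying

$$w_1>w_2>\dots>w_m>0. \tag{8}$$

We shall use summation by parts: for $q,z\in R^m$ and $q_{m+1}=0$,

$$q^Tz=\sum_{k=1}^m(q_k-q_{k+1})(z_1+\dots+z_k). \tag{9}$$

The next statement and its argument are those of [1, Prop. 3.2].

**PROPOSITION 3.1:** *Under (8), every optimal solution of (7) is efficient for (6), and hence equitably efficient for (1).*

*Proof:* By (9), $w^T\Theta$ is a linear combination of $\bar\theta_1,\dots,\bar\theta_m$ with strictly positive coefficients. Its minimizers are therefore efficient for (6). By Proposition 2.1, every efficient solution of (6) is equitably efficient. □

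Ordinary weighted sums can also certify equitable efficiency, provided that worse outcomes carry larger weights.

**DEFINITION 3.1:** *Let $x^0\in Q$ and $y=Cx^0$. A vector $p\in R^m$ is an equitable price vector at $x^0$ if $x^0$ minimizes $p^TCx$ over $Q$ and*

$$p_i>0\ \text{ for all } i,\qquad p_i>p_j\ \text{ whenever } y_i>y_j. \tag{10}$$

Prices ordered according to the outcomes are familiar from the theory of choice under risk, in particular from Peleg and Yaari [9] and Dybvig and Ross [10]. To turn them into OWA weights, we only have to separate the prices of tied outcomes.

**PROPOSITION 3.2:** *If there is an equitable price vector at $x^0$, then $x^0$ solves (7) for some weights satisfying (8).*

*Proof:* Let $p$ be such a vector and $y=Cx^0$. Renumbering the criteria does not affect (7), so assume $p_1\ge\dots\ge p_m$. Then (10) gives $y=\Theta(y)$. For $\varepsilon>0$ put

$$w=p+\varepsilon\sum_{i<j,\ y_i=y_j}(e_i-e_j).$$

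On a maximal block $a\le k\le b$ of equal outcomes, $w_k=p_k+\varepsilon(a+b-2k)$ is strictly decreasing in $k$. For small $\varepsilon$, positivity and the strict inequalities between blocks are inherited from (10). Thus (8) holds. For $x\in Q$ and $z=Cx$,

$$w^T\Theta(z)\ \ge\ p^T\Theta(z)\ \ge\ p^Tz\ \ge\ p^Ty\ =\ w^T\Theta(y).$$

The first inequality holds because $\theta_i(z)\ge\theta_j(z)$ for $i<j$. The second follows from (4) and (9), and the third from Definition 3.1. The equality holds because every added term vanishes at $y$. □

## 4. DESCRIPTION OF THE EQUITABLY EFFICIENT SET

The converse of Proposition 3.1 is obtained in [1] in three stages. The majorization theorem leads to (6). That problem is rewritten as a multiple criteria linear program with $m\cdot m!$ additional inequalities. The positive weighting theorem for such programs is then applied.

That last theorem, due to Isermann [11], is itself proved by linear duality. We apply the duality argument directly to (1), placing transfers alongside reductions among the improving directions. Only small steps are needed, so Proposition 2.2 plays no part.

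We use Farkas' lemma [12, Sect. 7.3] in the following form. *Let $\ell$ and finitely many $\alpha_r,\beta_s$ be linear forms on $R^N$. If $\ell\ge0$ at every point where all $\alpha_r\ge0$ and all $\beta_s=0$, then $\ell$ is a linear combination of the $\alpha_r$ and $\beta_s$ in which the $\alpha_r$ have nonnegative coefficients.*

**PROPOSITION 4.1:** *Every equitably efficient solution $x^0$ of the linear problem (1) has an equitable price vector.*

*Proof:* Describe $Q$ by finitely many inequalities $a^lx\ge b_l$. Let $B$ consist of the rows $a^l$, possibly none, whose inequalities are tight at $x^0$. Put $y=Cx^0$. Let $G$ be the matrix whose columns $g^r$ are all the vectors $e_i$ and all the vectors $e_i-e_j$ with $y_i>y_j$.

We claim that every solution $(h,\lambda)$ of

$$Bh\ge0,\qquad\lambda\ge0,\qquad Ch+G\lambda=0 \tag{11}$$

has $\lambda=0$. For small $t>0$, the point $x^0+th$ is feasible, and its achievement vector is $y-tG\lambda$. Reach this vector from $y$ by subtracting the nonzero terms $t\lambda_rg^r$ in any fixed order. A column $e_i$ gives a reduction. A column $e_i-e_j$ gives a transfer when $t$ is small, since the amount moved tends to $0$ as $t\to0$, while the current gap tends to $y_i-y_j>0$. Thus $\lambda\ne0$ would give $C(x^0+th)\prec_e y$, contrary to the assumption. This proves the claim.

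Apply Farkas' lemma to (11) and the form $-\mathbf 1^T\lambda$, where $\mathbf 1$ is the vector of ones. There exist $u\ge0$, $s\ge0$ and $p$ such that, for all $(h,\lambda)$,

$$-\mathbf 1^T\lambda=u^TBh+s^T\lambda-p^T(Ch+G\lambda).$$

Comparing coefficients gives $G^Tp=\mathbf 1+s$ and $p^TC=u^TB$. The first equation implies (10). The second gives

$$p^TC(x-x^0)=u^TB(x-x^0)\ge0\qquad\text{for all } x\in Q.\qquad\square$$

**COROLLARY 4.1:** *For a feasible solution $x^0$ of the linear problem (1), the following are equivalent:*

*(a) $x^0$ is equitably efficient;*

*(b) there is an equitable price vector at $x^0$;*

*(c) $x^0$ solves (7) for some strictly decreasing positive weights;*

*(d) $x^0$ is efficient for (6).*

*Proof:* The implications (a) ⇒ (b) ⇒ (c) ⇒ (d) ⇒ (a) follow from Propositions 4.1, 3.2, 3.1 and 2.1, respectively. □

The equivalence of (a) and (c) is [1, Prop. 4.6]. The equivalence of (a) and (d) gives a second proof of Corollary 2.1 for linear problems, independent of Proposition 2.2. For pairwise distinct outcomes, the equivalence of (a) and (b) is [1, Prop. 4.8]. When outcomes are tied, the prices cannot always be chosen distinct.

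*Example 4.1:* Let $C$ be the $2\times2$ identity matrix, $Q=\{x:x_1+x_2\ge0\}$ and $x^0=0$. The equitable price vectors at $x^0$ are the positive multiples of $(1,1)$. Proposition 3.2 turns $(1,1)$ into the weights $(1+\varepsilon,1-\varepsilon)$ with $0<\varepsilon<1$. The OWA objective is then $x_1+x_2+\varepsilon|x_1-x_2|$, which is minimized over $Q$ at $x^0$.

We finally recover the linear reformulation [1, Prop. 4.1], although the proofs above did not need it.

**COROLLARY 4.2:** *A feasible pair $(x,t)$ is efficient for the multiple criteria linear program*

$$\min\Big\{(t_1,\dots,t_m):\ x\in Q,\ \ t_{|J|}\ge\sum_{i\in J}c^ix\ \text{ for }\ \emptyset\ne J\subseteq\{1,\dots,m\}\Big\}$$

*exactly when $t=\bar\Theta(Cx)$ and $x$ is equitably efficient for (1).*

*Proof:* By (4), the added constraints say that $t\ge\bar\Theta(Cx)$, so efficiency forces equality. When equality holds, a feasible pair $(x',t')$ with $t'\lneq t$ exists exactly when $\bar\Theta(Cx')\lneq\bar\Theta(Cx)$ for some $x'\in Q$. Corollary 2.1 completes the proof. □

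## 5. CONCLUSIONS

The characterizations of equitable dominance and equitable efficiency proved here are those of Kostreva and Ogryczak, under their original assumptions. Surplus-to-deficit transfers and supporting prices are also established tools. The contribution is the shorter route from the axioms to the results.

For arbitrary achievement vectors, filling the coordinates in order replaces the repeated verification of majorization and the separate treatment of unequal totals. For linear criteria on a polyhedron, small transfers and Farkas' lemma give both the cumulative and the weighted characterization, without a majorization theorem or an enlarged linear program.
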